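# Optimal Sequential Sampling for Approximate Pareto Sets of Many Normal Systems

Claude

*Autonomous unpublished manuscript*

In multi-objective ranking and selection, the SCORE allocation approximates the best static allocation of a planner who knows the true means and faces a fixed Pareto set. We determine what a sequential procedure can achieve when the means are unknown and the Pareto set may have any size. We consider $r\to\infty$ independent normal systems with bounded means and well-conditioned covariances, whose empirical distribution converges. A procedure must return a short list that approximates the Pareto front within a fixed tolerance $\epsilon$. For known covariances without outlying variances, and for every budget $n$ with $n/r\to\infty$, we find the exact first-order exponent of the smallest misclassification probability that can be guaranteed over all problems with a given limit. One procedure attains this exponent for every limit. The exponent is a SCORE formula, and on problems without outlying systems every optimal procedure must allocate according to it. If only points dominated by at least $k=o(r)$ systems need to be approximated, the exponent grows linearly in $k$ and then saturates when $k$ has order $r/\log^2 r$. We give the exact transition. Its worst case is $n\epsilon^2/[2\sigma^2(\sqrt{r/k}+\log k)^2]$, where $\sigma^2$ is the largest variance. For unknown covariances and $k\log^2 r=o(r)$, the optimal exponent and allocation result from replacing each score $\mathbb S$ by $\frac12\log(1+2\mathbb S)$.

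Additional Key Words and Phrases: multi-objective simulation optimization, ranking and selection, large deviations, sequential sampling

## 1 INTRODUCTION

Multi-objective ranking and selection (R&S) asks which of $r$ simulated systems are non-dominated with respect to $d$ expected performance measures. The analyst has $n$ replications to divide among the systems. Following Glynn and Juneja [2004], one usually chooses static proportions that maximize the exponential decay rate of the misclassification probability.

Feldman and Hunter [2018] solve this allocation problem for two correlated objectives. They then simplify it by letting the number of non-Pareto systems grow. In the limit, each non-Pareto system is sampled in inverse proportion to its *score*. The score is half the squared standardized distance to the non-dominated region, whose corners are the *phantom Pareto systems*. The result is the bi-objective Sampling Criteria for Optimization using Rate Estimators (SCORE) allocation.

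That theory leaves three matters open. The allocation depends on the unknown means, and its plug-in implementation has no proven error rate. It is compared only with other static allocations, so a sequential procedure might do better. Finally, the Pareto set is held fixed, and Feldman and Hunter [2018, §4] point out the lack of a meaningful limit in which it grows.

We treat the three matters together. When a Pareto set grows inside a bounded region, its gaps vanish, and exact identification requires resolving near-ties. We therefore fix a tolerance $\epsilon>0$ and ask for a list of $o(r)$ systems that approximates the front to that tolerance. Throughout, the systems are independent and normal, their parameters stay in a compact set, and the empirical distribution of the parameters converges to a law $\pi$. Until §6, the covariances are known and the largest variance converges to the largest under $\pi$.

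### 1.1 Questions Answered

*What is the best error rate that a sequential procedure can guarantee?* We require the guarantee to hold on all problem sequences with limit $\pi$. Suppose all systems of one such sequence lie in the support of $\pi$, and let $\mathbb S_j$ be their scores after the phantom Pareto systems are shifted by $\epsilon$. Then the best guarantee on the probability of misclassification (MC) is

$$\mathbf P\{\mathrm{MC}\}=\exp\Big(-(1+o(1))\,\frac{n}{\sum_{j}1/\mathbb S_j}\Big).$$

This holds for any fixed number of objectives, without separation conditions, and however slowly $n/r$ tends to infinity. One procedure attains it without knowing $\pi$. Moreover, on such a sequence, the sampling proportions of *every* optimal procedure converge to the SCORE proportions.

*How much can be gained when good systems are plentiful?* Suppose we need only approximate points that are dominated by at least $k=o(r)$ systems. Our main result, Theorems 3.2 and 3.3, gives the exact rate for all such $k$. It solves a SCORE equation in which the front recedes by an amount that depends on the rate itself. While $k\log^2r=o(r)$, the rate is $k$ times the rate above. It then saturates at order $1/\log^2r$. If $\sigma^2$ is the largest variance, the least favorable $\pi$ gives the rate

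$$\frac{\epsilon^2}{2\sigma^2\big(\sqrt{r/k}+\log k\big)^2}.$$

To our knowledge, this formula is new even for one objective.

*What changes when the variances and correlations must be estimated?* For $k\log^2r=o(r)$, we show that the optimal rate and allocation use $\frac12\log(1+2\mathbb S_j)$ in place of $\mathbb S_j$. Thus plugging estimated covariances into the normal scores generally aims at the wrong proportions.

### 1.2 Other Relevant Work

SCORE originates with Pasupathy et al. [2015], and phantom Pareto systems appear in Hunter and McClosky [2016]. Applegate et al. [2020] extend the static theory to three or more objectives.

For exact selection of the best system, no procedure matches the optimal static rate on all problems [Carpentier and Locatelli 2016; Degenne 2023; Goldberger 2026]. See also Li and Wan [2026] on procedures that track the static allocation. There is no conflict with our results, since we use a tolerance and our benchmark depends on the problem only through $\pi$. Komiyama et al. [2025] attain general single-objective minimax rates within a factor of two.

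For Pareto sets, Auer et al. [2016] and Kone et al. [2023] study fixed-confidence identification with tolerances. Crepon et al. [2024] obtain exact fixed-confidence asymptotics with $r$ fixed. Kone et al. [2024] give fixed-budget exponents that are optimal in the worst case, up to a constant and a factor $\log r$.

The closest results have one objective. For bounded output and $k=1$, Hassidim et al. [2020] find the sharp worst-case constant among elimination algorithms. With $k$ good systems, Zhao et al. [2023] obtain the rate $k\epsilon^2/r$ up to logarithmic factors. Gong and Sellke [2023] treat infinitely many Bernoulli systems under the quantile criterion of Aziz et al. [2018]. They show that the optimal error is $\exp(-(c+o(1))n/\log^2n)$ and identify $c$. Table 1 summarizes the comparison.

Table 1. Results on the fixed-budget error exponent.

| Work | Objectives | Sampling | Exponent determined |
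|---|---|---|---|
| Feldman and Hunter; Applegate et al. | two or more | static, known means | exactly |
| Kone et al. [2024] | any | sequential | up to logarithms, worst case |
| Zhao et al. | one | sequential | up to logarithms |
| Gong and Sellke | one | sequential | to first order, fixed quantile |
| This paper | any fixed number | sequential | to first order, each $\pi$ and each $k=o(r)$ |

*Remark 1.* We borrow several ideas. Abandonment thresholds that move with the logarithm of the sample size are due to Grossman and Moshkovitz [2016] and Gong and Sellke [2023]. The gradual degradation in our lower bound adapts the adversary of Gong and Sellke. Sizing a test from a preliminary estimate goes back to Kiefer and Sacks [1963]. The function $\frac12\log(1+2s)$ is familiar from selection with unknown variances [Jourdan et al. 2023].

## 2 PROBLEM SETTING AND FORMULATION

This section states the problem, notation, and assumptions. Proofs appear in the appendices.

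### 2.1 Problem Statement

System $j\in\{1,\dots,r\}$ has mean $\mu_j\in\mathbb R^d$ and covariance $\Sigma_j$. All objectives are minimized. A *procedure* chooses each replication using past output and possibly randomization. It takes $\tau_j$ replications from system $j$, with $\sum_j\tau_j\le n$, and returns a list $\hat{\mathcal A}$ of at most $m$ systems.

For a *depth* $k\ge1$, let

$$\mathcal D_k:=\{y\in\mathbb R^d:\ \mu_j\le y\text{ for at least }k\text{ systems }j\}.$$

Misclassification by exclusion and misclassification by inclusion are the events

$$\mathrm{MCE}:=\{\text{for some }y\in\mathcal D_k,\text{ no }a\in\hat{\mathcal A}\text{ has }\mu_a\le y+\epsilon\mathbf 1\},$$

$$\mathrm{MCI}:=\{\mu_a-\epsilon\mathbf 1\in\mathcal D_k\text{ for some }a\in\hat{\mathcal A}\}.$$

Let $\mathrm{MC}:=\mathrm{MCE}\cup\mathrm{MCI}$. When $k=1$, a correct list matches every Pareto system to within $\epsilon$ on all objectives. It also contains no system that another system beats by $\epsilon$ on all objectives.

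### 2.2 Terminology and Notational Conventions

Vector inequalities hold coordinatewise, and $\mathbf 1$ is the vector of ones. We call $(\mu_j,\Sigma_j)$ the *type* of system $j$. Let $\|v\|_\Sigma:=(v^\top\Sigma^{-1}v)^{1/2}$, and let $\operatorname{dist}_\Sigma$ be the distance in this norm. When $\Sigma=\Sigma_j$, we write $\|\cdot\|_j$ and $\operatorname{dist}_j$. If all variances in $\Sigma$ are at most $\sigma^2$, each coordinate of $v$ is at most $\sigma\|v\|_\Sigma$ in absolute value. The region weakly dominated by a set $\mathcal F$ is $\mathcal F^+:=\mathcal F+\mathbb R^d_+$.

Limits are taken as $r\to\infty$ along any sequence of integers. The systems and $k,m,n$ may depend on $r$, while $d$ and $\epsilon$ are fixed. We write $a\sim b$ if $a/b\to1$.

### 2.3 Assumptions

ASSUMPTION 1. *All replications are independent, and those of system $j$ have law $N(\mu_j,\Sigma_j)$.*

ASSUMPTION 2. *Uniformly in $j$ and $r$, the means are bounded and the eigenvalues of $\Sigma_j$ lie in some $[c_a,c_b]\subset(0,\infty)$. The empirical distribution of the types converges weakly to a law $\pi$.*

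These bounds may depend on the sequence of problems and are not given to the procedure. Let $\mathcal K$ be the support of $\pi$. Let $\mathcal K_\mu$ be the set of means in $\mathcal K$, and $\bar\sigma^2$ the largest variance in $\mathcal K$. Put $\bar\rho:=\epsilon/\bar\sigma$.

ASSUMPTION 3. *The covariances are known, and the largest variance $\sigma_r^2$ among all systems and objectives converges to $\bar\sigma^2$.*

A sequence of problems satisfying Assumptions 1–3 is a *$\pi$-sequence*. For example, types drawn independently from a compactly supported law on means and positive definite covariances form one almost surely. A $\pi$-sequence may also contain $o(r)$ systems with arbitrary bounded means.

ASSUMPTION 4. *We have $k=o(r)$, $m\to\infty$, $m=o(r)$, and $n/r\to\infty$.*

## 3 CHARACTERIZATION OF THE OPTIMAL SEQUENTIAL RATE

We first define scores relative to an arbitrary front, and then state the problem that determines the rate.

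### 3.1 Scores Relative to a Front

For a nonempty compact set $\mathcal F\subset\mathbb R^d$, define the *uncovered region* and the *score* by

$$\mathcal U_\epsilon(\mathcal F):=\{y:\ y+\epsilon\mathbf 1\notin\mathcal F^+\},\qquad \mathbb S_\epsilon(x,\Sigma;\mathcal F):=\inf_{y\in\mathcal U_\epsilon(\mathcal F)}\tfrac12\|y-x\|_\Sigma^2 .$$

If $\mathcal F$ is finite, then $\mathcal U_\epsilon(\mathcal F)$ is a finite union of open orthants $\{y:y+\epsilon\mathbf 1<p\}$ with $p\in(\mathbb R\cup\{\infty\})^d$. To see this, assign to each point of $\mathcal F$ an objective on which $y+\epsilon\mathbf 1$ beats it. The maximal corners $p$ are the phantom Pareto systems of $\mathcal F$. For $d=2$ and $x\in\mathcal F^+$, the score is that of Feldman and Hunter [2018, §4.2], with each phantom moved by $-\epsilon\mathbf 1$.

Call a finite set $\mathcal F$ a *$\rho$-front* if $\operatorname{dist}_\Sigma(x,\mathcal F^+)\le\rho$ for all $(x,\Sigma)\in\mathcal K$. Thus a $\rho$-front lags the true front by at most $\rho$ standard deviations. For $0\le\rho<\bar\rho$, let

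$$H(\rho):=\sup_{\rho\text{-fronts }\mathcal F}\ \int\frac{\pi(dx,d\Sigma)}{\mathbb S_\epsilon(x,\Sigma;\mathcal F)} .$$

LEMMA 3.1. *Let $\Sigma$ have eigenvalues in $[c_a,c_b]$ and variances at most $\sigma^2$.*

1. *If $\operatorname{dist}_\Sigma(x,\mathcal F^+)\le\rho$, then $\sqrt{2\mathbb S_\epsilon(x,\Sigma;\mathcal F)}\ge\epsilon/\sigma-\rho$. Also, for $0\le a\le\rho$, we have $\operatorname{dist}_\Sigma(x,(\mathcal F-a\sigma\mathbf 1)^+)\le\rho-a$.*
2. *For each $C>0$, the function $\min\{C,1/\mathbb S_\epsilon(x,\Sigma;\mathcal F)\}$ is Lipschitz in $(x,\Sigma,\epsilon)$ and under translations of $\mathcal F$. The Lipschitz constant does not depend on $\mathcal F$.*
3. *The function $H$ is positive, nondecreasing, and continuous, with $H(\rho)\le2/(\bar\rho-\rho)^2$ and $H(0)=\int d\pi/\mathbb S_\epsilon(\cdot\,;\mathcal K_\mu)$. There are $0$-fronts whose scores approximate $\mathbb S_\epsilon(\cdot\,;\mathcal K_\mu)$ uniformly on $\mathcal K$.*

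### 3.2 The Optimal Rate

Consider

$$\text{Problem }Z:\quad\text{maximize } z\quad\text{s.t.}\quad \sqrt{2z}\,\log k<\bar\rho,\qquad z\,r\,H\big(\sqrt{2z}\,\log k\big)\le k .$$

Its feasible set is an interval. Let $z^*$ be the supremum, and put $\beta^*:=\sqrt{2z^*}$ and $W:=\sqrt{r/k}+\log k$. Lemma 3.1(3) gives

$$\frac{\bar\rho^2}{2W^2}\le z^*\le\min\Big\{\frac{k}{rH(0)},\ \frac{\bar\rho^2}{2\log^2k}\Big\},\qquad \tfrac12\log r\le W\le2\sqrt r. \tag{1}$$

In particular, $z^*=\Theta(W^{-2})$ and $nz^*\to\infty$. The next two theorems are our main result.

THEOREM 3.2. *Under Assumption 4, fix a $\pi$-sequence and any sequence of procedures, which may depend on $\pi$. By changing $o(r)$ of the means, one obtains a $\pi$-sequence on which*
$$\mathbf P\{\mathrm{MC}\}\ge\exp\big(-(1+o(1))\,nz^*\big).$$

THEOREM 3.3. *Under Assumption 4, for every $\pi$ and on every $\pi$-sequence, Algorithm 1 of §5 satisfies*
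$$\mathbf P\{\mathrm{MC}\}\le\exp\big(-(1-o(1))\,nz^*\big).$$
*The algorithm uses only $\epsilon,k,m,n$, and the covariances.*

The intuition for Problem $Z$ is as follows. Every returned system must be sampled heavily, or else it could be a false inclusion. As its sample size grows by a factor of about $k$, its sample mean may deteriorate. A drift of $\beta$ standard deviations per unit of log sample size has large deviations cost $\beta^2/2$ per replication. A procedure with rate $z$ must therefore tolerate drifts up to $\sqrt{2z}$, and its list may lag the front by $\sqrt{2z}\log k$.

The remaining replications check that no $k$ systems lie hidden beyond one shifted phantom of this lagging front. That check gives the second constraint. Each activity needs the cost $z$ per replication, so it does not matter how a misleading run divides the budget between them.

## 4 LIMITING FORMS OF THE OPTIMAL RATE AND ALLOCATION

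Assumptions 1–4 hold throughout this section.

### 4.1 The SCORE Regime

Let $\mathcal P_r$ be the set of Pareto mean vectors in the $r$th problem. Define

$$\mathbb S_j:=\mathbb S_\epsilon(\mu_j,\Sigma_j;\mathcal P_r),\qquad \alpha_j:=\frac{1/\mathbb S_j}{\sum_{j'}1/\mathbb S_{j'}} .$$

COROLLARY 4.1. *If $k\log^2r=o(r)$, then $z^*\sim k/(rH(0))$. If, in addition, all types lie in $\mathcal K$, then $z^*\sim k/\sum_j(1/\mathbb S_j)$.*

Call a sequence of procedures *optimal for $\pi$* if it satisfies the bound of Theorem 3.3 on every $\pi$-sequence.

THEOREM 4.2. *Let $k\log^2r=o(r)$. On a $\pi$-sequence whose types all lie in $\mathcal K$, every sequence of procedures that is optimal for $\pi$ satisfies $\sum_j|\tau_j/n-\alpha_j|\to0$ in probability.*

In the static theory, the scores come from inclusion events. In the present regime, our lower bound uses only exclusion events. A system that looks poor is sampled because it might be a good system whose output has been misleading.

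### 4.2 Saturation and the Least Favorable Limit

COROLLARY 4.3.

1. *If $k\log^2r/r\to c\in(0,\infty]$, then $z^*\sim\rho_c^2/(2\log^2r)$, where $\rho_c:=\sup\{\rho<\bar\rho:\rho^2H(\rho)\le2c\}$.*
2. *For every $\pi$,*
$$z^*\ge\frac{\epsilon^2}{2\bar\sigma^2(\sqrt{r/k}+\log k)^2},$$
*with equality when $\pi$ is a point mass.*

## 5 A SEQUENTIAL ALGORITHM THAT ATTAINS THE RATE

Algorithm 1 keeps an archive $\mathcal F$ of accurately estimated means and makes repeated passes over the systems. A system that appears to improve the archive is sampled along a geometric ladder of sample sizes. Any other system is tested with a sample size inversely proportional to its estimated score. The slope $\beta$ of the abandonment threshold tunes itself, so neither $H$ nor $z^*$ is computed.

The parameters are

$$\eta:=\frac1{\log\min\{\log r,\,m,\,n/r\}},\qquad \lambda:=\frac{\eta^4n}{r},\qquad \lambda':=(1-\sqrt\eta)^2\lambda,\qquad \epsilon':=\epsilon-2\eta\sigma_r,$$

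$$t_i:=\frac{\eta^5(1+\eta)^in}{r},\qquad I:=\min\Big\{i:\ t_i\ge\frac{n/W^2+\log r}{\eta^3}\Big\},\qquad L:=\eta I .$$

For the current slope $\beta$, let $b_i:=\beta\eta+\eta^3(1+\eta)^{-i/4}$. We need the algorithm only for large $r$.

A *batch of size $N$* consists of $\lceil N\rceil$ fresh replications and is counted as $N$. The algorithm stops just before its counted total would exceed $(1-\eta)n$. Every batch has size at least $\eta t_0\ge1/\eta$, so the budget is respected.

---

**ALGORITHM 1:** Sequential SCORE sampling with an archive

1. *Initialize:* set $\mathcal F=\emptyset$ and $\beta=\min\{(\epsilon/\sigma_r-2\sqrt\eta)/L,\ 1/(\eta W)\}$.
2. *Pass:* for $j=1,\dots,r$, make *attempts* (Steps 3–5) on system $j$ until one clears it. Then go to Step 6.
3. *Look:* take a batch of size $t_0$, with mean $x_0$.
4. *Climb,* if $\operatorname{dist}_j(x_0,\mathcal F^+)>\beta L+2\eta$. For $i=1,\dots,I$, take a batch of size $t_i-t_{i-1}$, and let $x_i$ be the size-weighted average of this attempt's batch means. The attempt *aborts at rung $i$* as soon as $\|x_i-x_0\|_j>b_1+\dots+b_i$. If it never aborts, it *promotes* $j$: add $x_I$ to $\mathcal F$ with label $j$.
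5. *Test,* otherwise. Take a batch of size $N=t_0+\lambda/\mathbb S_{\epsilon'}(x_0,\Sigma_j;\mathcal F)$, with mean $x'$. The attempt *clears* $j$ if $N\,\mathbb S_{\epsilon'}(x',\Sigma_j;\mathcal F)\ge\lambda'$, and *fails* otherwise.
6. *Tune:* let $T$ be the total size of the $r$ clearing attempts in this pass. If $\beta^2T/2>k\lambda$, multiply $\beta$ by $1-\eta$. Go to Step 2.

*On stopping,* return the labels of the non-dominated points of $\mathcal F$, or any $m$ of them if there are more.

---

The next lemma shows that an aborted climb has large deviations cost at least $\beta^2/2$ for each replication it wastes.

LEMMA 5.1. *Suppose an attempt aborts at rung $J$, and let its batches have sizes $N_i$ and means $\xi_i$, $i=0,\dots,J$. Then*
$$\frac12\sum_{i=0}^JN_i\|\xi_i-\mu_j\|_j^2\ \ge\ \frac{\beta^2}{2}(t_J-t_0)+\frac{\eta^6t_0J}{8}.$$

## 6 UNKNOWN COVARIANCES

We now drop Assumption 3. In this section, a $\pi$-sequence need only satisfy Assumptions 1 and 2, and procedures do not know the covariances. Let

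$$\psi(s):=\tfrac12\log(1+2s),\qquad H^{\mathrm u}:=\int\frac{d\pi}{\psi(\mathbb S_\epsilon(\cdot\,;\mathcal K_\mu))},\qquad z^{\mathrm u}:=\frac{k}{rH^{\mathrm u}} .$$

We modify Algorithm 1 in three ways.

- Use the Euclidean norm in Step 4, and set $\epsilon'=\epsilon-2\eta$.
- Keep $\beta$ fixed at $(k/(r\log^2r))^{1/4}$.
- In Step 5, take $N=t_0+\lambda/\max\{\eta/2,\ \psi(\mathbb S_{\epsilon'}(x_0,\hat\Sigma_0;\mathcal F))\}$, and clear $j$ if $N\psi(\mathbb S_{\epsilon'}(x',\hat\Sigma';\mathcal F))\ge\lambda'$. Here $\hat\Sigma_0$ and $\hat\Sigma'$ are the maximum likelihood covariance estimates from the two batches.

THEOREM 6.1. *Suppose Assumptions 1, 2, and 4 hold and $k\log^2r=o(r)$.*

1. *For any sequence of procedures, changing $o(r)$ types gives a $\pi$-sequence on which $\mathbf P\{\mathrm{MC}\}\ge\exp(-(1+o(1))nz^{\mathrm u})$.*
2. *On every $\pi$-sequence, the modified algorithm has $\mathbf P\{\mathrm{MC}\}\le\exp(-(1-o(1))nz^{\mathrm u})$.*
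3. *Theorem 4.2 holds with $z^{\mathrm u}$ in place of $z^*$ and with $\alpha_j$ proportional to $1/\psi(\mathbb S_j)$.*

## 7 CONCLUDING REMARKS

For many normal systems and a fixed tolerance, a SCORE formula describes the best guarantee of any sequential procedure, whatever the size of the Pareto set. The guarantee depends only on $\pi$, so it takes no credit for a few isolated systems far ahead of the others. Our results are first-order asymptotics. The parameters of Algorithm 1 were chosen for the proofs, and we make no claim about its performance on small problems. We leave open a tolerance that shrinks with $r$, and the saturation regime with unknown covariances.

## SUPPLEMENTARY MATERIALS

Appendices A–F contain the proofs. Two of them use the following identity. Let $N_i>0$ have partial sums $t_i$, and let $x_i$ be the running $N_i$-weighted averages of vectors $\xi_0,\xi_1,\dots$. For any inner-product norm and any $y$, induction on $J$ gives

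$$\sum_{i=0}^JN_i\|\xi_i-y\|^2=t_J\|x_J-y\|^2+\sum_{i=1}^J\frac{t_it_{i-1}}{N_i}\|x_i-x_{i-1}\|^2. \tag{2}$$

## A PROOF OF LEMMA 3.1

Write $R:=\sqrt{2\mathbb S_\epsilon}$ for the distance from $x$ to $\mathcal U_\epsilon(\mathcal F)$.

*Part (1).* There are $f\in\mathcal F$ and $v$ with $\|v\|_\Sigma\le\rho$ and $f\le x+v$. Each $y\in\mathcal U_\epsilon(\mathcal F)$ has a coordinate $\ell$ with $y_\ell<f_\ell-\epsilon\le x_\ell+\sigma\rho-\epsilon$. This gives the bound on $R$. Next, split $v=v'+v''$ with $\|v'\|_\Sigma\le\rho-a$ and $\|v''\|_\Sigma\le a$. Then $f-a\sigma\mathbf 1\le x+v'$.

*Part (2).* The distance $R$ is Lipschitz in $x$. Changing $\epsilon$ or translating $\mathcal F$ only translates the uncovered region. Changing $\Sigma$ by $a$ in norm multiplies $R$ by $1+O(a)$. Finally, $\min\{C,2/R^2\}$ is Lipschitz both in $R$ and in $\log R$.

*Part (3).* Positivity and monotonicity are immediate, and Part (1) gives the upper bound. If $\mathcal F$ is a $(\rho+a)$-front, then $\mathcal F-a\bar\sigma\mathbf 1$ is a $\rho$-front. By Part (2), $H(\rho+a)\le H(\rho)+O(a)$, uniformly on compact subsets of $[0,\bar\rho)$.

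Every $0$-front has $\mathcal F^+\supseteq\mathcal K_\mu^+$, so its scores are at least those of $\mathcal K_\mu$. Conversely, take a finite $a$-net of $\mathcal K_\mu$ in the maximum norm and translate it by $-a\mathbf 1$. This is a $0$-front with $\mathcal F^+\subseteq(\mathcal K_\mu-a\mathbf 1)^+$. Its values of $R$ therefore exceed those of $\mathcal K_\mu$ by $O(a)$. □

Weak convergence is uniform over bounded Lipschitz functions. Hence Part (2) implies, for each $C$,

$$\sup_{\mathcal F}\Big|\frac1r\sum_j\min\Big\{C,\frac1{\mathbb S_\epsilon(\mu_j,\Sigma_j;\mathcal F)}\Big\}-\int\min\Big\{C,\frac1{\mathbb S_\epsilon(\cdot\,;\mathcal F)}\Big\}d\pi\Big|\to0. \tag{3}$$

## B PROOF OF THEOREM 3.2

We run the procedure on output whose means drift. We then find nearby problems for which this output is not too unlikely and the returned list is wrong. Throughout, $\gamma\in(0,1)$ is small and fixed.

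### B.1 A Change of Measure

Let $\mathbf Q$ be the law of a run in which the replications are independent and normal, with laws that may depend on the system and the replication number. For a problem $\theta$, let the *cost* $C_\theta$ be the sum, over the replications taken, of the Rényi divergence of order $1+\gamma$ of the $\mathbf Q$-law from the $\theta$-law. For $N(x,\Sigma)$ and $N(y,\Sigma)$, this divergence is $(1+\gamma)\|x-y\|_\Sigma^2/2$.

LEMMA B.1. *Let $\nu$ be a distribution on finitely many problems. Suppose that, with $(\nu\times\mathbf Q)$-probability at least $w$, the returned list is wrong for $\theta$ and $C_\theta\le c$. Then some $\theta$ in the support of $\nu$ has $\mathbf P_\theta\{\mathrm{MC}\}\ge(w/2)^{1+1/\gamma}e^{-c}$.*

*Proof.* Let $\Lambda_\theta$ be the log-likelihood ratio of $\mathbf Q$ to $\mathbf P_\theta$. Under $\mathbf Q$, the variable $\exp(\gamma(\Lambda_\theta-C_\theta))$ is a mean-one martingale stopped at a bounded time. It therefore exceeds $2/w$ with probability at most $w/2$. Hence, with probability at least $w/2$, the list is wrong and $e^{-\Lambda_\theta}\ge(w/2)^{1/\gamma}e^{-c}$. Integrating $e^{-\Lambda_\theta}$ over this event bounds $\int\mathbf P_\theta\{\mathrm{MC}\}\,d\nu$ from below. □

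### B.2 The Drifting Law

Choose $B_0$ so that $[-B_0,B_0]^d$ contains all the given means, and all points $x+v$ with $(x,\Sigma)\in\mathcal K$ and $\|v\|_\Sigma\le\bar\rho$. For some $a_r\to0$, all but $o(r)$ types lie within $a_r$ of $\mathcal K$. Move the means of the other systems to $B_0\mathbf 1$.

Every problem constructed below differs from this one in at most $k+r/\log^4r+2$ means. Its means lie in a box that depends on neither $r$ nor $\gamma$. Any sequence of such problems is a $\pi$-sequence. So it suffices to show that every subsequence has a further subsequence along which, for each small $\gamma$, some such problem eventually has $\mathbf P\{\mathrm{MC}\}\ge\exp(-(1+O(\gamma))nz^*)$. We may thus assume that $\beta^*\log k\to\rho_\infty\in[0,\bar\rho]$.

Suppose first that $\rho_\infty>0$. By (1), $r/k=O(\log^2k)$. Hence $\log k\sim\log r$ and $z^*\sim\rho_\infty^2/(2\log^2r)$. Put

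$$u_0:=\Big\lceil\frac{n\log^4r}{r}\Big\rceil,\qquad u_1:=\frac{n}{\log^3r},\qquad \varphi(t):=\min\Big\{1,\frac{\log\max\{1,t/u_0\}}{\log(u_1/u_0)}\Big\},$$

and note that $\log(u_1/u_0)\sim\log r$. Below we choose vectors $v_j$ with $\|v_j\|_j\le(1+\gamma)^2\rho_\infty$. Under $\mathbf Q$, the replications of system $j$ have covariance $\Sigma_j$. Their means are chosen so that, for each $t$, the first $t$ means average to $\mu_j+\varphi(t)v_j$. Call $j$ *light* if $\tau_j\le u_0$. At most $r/\log^4r$ systems are not light.

If $\rho_\infty=0$, take all $v_j=0$ and call every system light. In both cases, let $n_0$ be the total number of replications of light systems.

Apply (2) with unit weights, and use $t(t-1)\log^2(t/(t-1))\le1$. For a problem with means $\theta_j$, we obtain

$$\frac{C_\theta}{1+\gamma}\le\frac12\sum_j\tau_j\|\mu_j+\varphi(\tau_j)v_j-\theta_j\|_j^2+\big((1+\gamma)^4+o(1)\big)z^*(n-n_0). \tag{4}$$

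The *apparent problem* of a run has means $\mu_j+\varphi_jv_j$, where $\varphi_j$ is $\varphi(\tau_j)$ rounded down to a multiple of $1/r$. For this problem, the sum in (4) is $O(n/r^2)=o(nz^*)$. If $\rho_\infty>0$, there are $\exp(O(r/\log^3r))=\exp(o(nz^*))$ possible apparent problems. If $\rho_\infty=0$, there is one.

Let $\nu$ choose a possible apparent problem uniformly and then do one of the following, each with probability $1/3$:

- leave it unchanged;
- move one uniformly chosen mean to $B_1\mathbf 1$, where $B_1-\epsilon$ bounds all coordinates of all apparent means;
- in the case of §B.5, move the means of a uniformly chosen set of $k$ systems to the points $y_j$ defined there, and otherwise leave it unchanged.

We show that, after every run, the problems for which the list is wrong and $C_\theta\le(1+O(\gamma))nz^*$ have $\nu$-mass at least $\exp(-o(nz^*))$. Lemma B.1 then completes the proof.

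### B.3 A Returned System with Few Replications

Suppose $\rho_\infty>0$ and some returned system $a$ has $\tau_a<u_1$. Moving its apparent mean to $B_1\mathbf 1$ causes MCI and adds $O(u_1)=o(nz^*)$ to (4). The resulting problem has the required mass, because $\log r=o(nz^*)$.

In the two remaining subsections, we may therefore assume that every returned system $a$ has apparent mean $\mu_a+v_a$.

### B.4 The Case $\rho_\infty=\bar\rho$

For some objective $\ell$, a positive limiting fraction of the systems has variance greater than $\bar\sigma^2/(1+\gamma)^2$. Choose a group of $k+\lceil r/\log^4r\rceil$ of them. Before defining $\mathbf Q$, move their means to $y_0:=-(B_0+2\epsilon)\mathbf 1$. With $e_\ell$ the $\ell$th unit vector, set

$$v_j:=(1+\gamma)\bar\rho\,\Sigma_je_\ell/(e_\ell^\top\Sigma_je_\ell)^{1/2}$$

in the group, and $v_j:=0$ elsewhere. In the group, $\|v_j\|_j=(1+\gamma)\bar\rho$, and coordinate $\ell$ of $v_j$ exceeds $\epsilon$.

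At least $k$ members of the group are light, so $y_0\in\mathcal D_k$ in the apparent problem. No returned system has apparent mean at most $y_0+\epsilon\mathbf 1$. Thus MCE occurs for the apparent problem, and (4) gives the required cost.

### B.5 The Case $\rho_\infty<\bar\rho$

Take $\gamma$ small enough that $\rho:=(1+\gamma)^2\rho_\infty<\bar\rho$. The value $(1+\gamma)^2z^*$ eventually satisfies the first constraint of Problem $Z$, so it violates the second. By the monotonicity and continuity of $H$,

$$\frac{k}{rH(\rho)}\le\big((1+\gamma)^2+o(1)\big)z^*. \tag{5}$$

Choose a $\rho$-front $\mathcal F_0$ with $h:=\int d\pi/\mathbb S_\epsilon(\cdot\,;\mathcal F_0)\ge H(\rho)/(1+\gamma)$. We may assume all its coordinates are at least $-B_0$. Indeed, raising smaller coordinates to $-B_0$ leaves it a $\rho$-front and does not increase any score.

By Lemma 3.1(1), a translate $\mathcal F=\mathcal F_0-o(1)\mathbf 1$ satisfies $\operatorname{dist}_j(\mu_j,\mathcal F^+)\le\rho$ for all $j$. Choose $v_j$ with $\|v_j\|_j\le\rho$ and $\mu_j+v_j\in\mathcal F^+$.

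Let $s_j:=\mathbb S_\epsilon(\mu_j,\Sigma_j;\mathcal F)$. These scores are bounded away from zero, and they are bounded above by a constant independent of $\gamma$. By (3), $\sum_j1/s_j=r(h+o(1))$. Choose $y_j\in\mathcal U_\epsilon(\mathcal F)$ with $\frac12\|y_j-\mu_j\|_j^2\le(1+\gamma)s_j$.

Call $j$ *cheap* if it is light, is not returned, and satisfies

$$\tau_js_j\le(1+\gamma)\frac{n_0}{rh}.$$

The light systems that violate this inequality have $\sum1/s_j\le rh/(1+\gamma)$, because their sample sizes total at most $n_0$. Only $o(r)$ systems are returned or not light. So a fraction of the systems that is bounded away from zero is cheap.

The region $\mathcal U_\epsilon(\mathcal F)$ is a union of a fixed number of orthants. Hence, for some constant $c>0$, at least $cr$ cheap systems have their points $y_j$ in one orthant. A uniform $k$-subset consists of such systems with probability at least $(c/2)^k$. This is $\exp(-o(nz^*))$ by (5) and $n/r\to\infty$.

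Move the means of such a subset to their points $y_j$, and let $y$ be the coordinatewise maximum of these points. Then $y\in\mathcal D_k$, and $y$ lies in the same orthant, so $y+\epsilon\mathbf 1\notin\mathcal F^+$. All returned systems have means in $\mathcal F^+$. Therefore MCE occurs.

By (5), the move adds at most $(1+\gamma)^2kn_0/(rh)\le(1+O(\gamma))z^*n_0$ to the right side of (4). The total cost is at most $(1+O(\gamma))nz^*$. □

## C PROOF OF THEOREM 3.3

Fix a $\pi$-sequence and $\gamma\in(0,1/2)$, and let $r$ be large. All $o(1)$ terms are deterministic. Put $\kappa:=\eta^7t_0$ and $z_0:=(1-\gamma)^3z^*$.

The choice of $\eta$ and (1) imply that, for every fixed $c>0$,

$$\eta^{-c}=o(\min\{\kappa,\,m,\,nz^*\}),\qquad z^*=o(\eta^c),\qquad t_I=o(\eta^cn). \tag{6}$$

Also $t_I/t_0\le2\eta^{-8}(k+\log r)$, so $L\le(1+\eta)\log k+O(\log\log r)$. Since $\beta^*=O(1/\log r)$,

$$\beta^*L\le\beta^*\log k+o(1). \tag{7}$$

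We use three further facts.

- The thresholds satisfy $b_1+\dots+b_I\le\beta L+\eta$.
- Whenever a test is run, Lemma 3.1(1) and the initial choice of $\beta$ give $\sqrt{2\mathbb S_{\epsilon'}(x_0,\Sigma_j;\mathcal F)}\ge\sqrt\eta$. So an attempt that ends in a test has size at most $4\eta^3n/r$.
- At most $Q:=2n/t_0$ attempts are started.

For the probability bounds, we imagine that the last attempt is completed.

### C.1 Two Exceptional Events

Condition on the past at the start of an attempt, and imagine that all of its ladder batches are drawn. The left side in Lemma 5.1 is then at most half a chi-square variable with $d(J+1)$ degrees of freedom. Recall that $\mathbf E\exp((1-\gamma)\chi^2_q/2)=\gamma^{-q/2}$. By Lemma 5.1 and Markov's inequality, for every $z\in[0,\beta^2/2]$,

$$\mathbf P\{\text{abort at rung }J\mid\text{past}\}\le\exp\big(-(1-\gamma)z(t_J-t_0)-\kappa J\big). \tag{8}$$

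Call an attempt *faulty* if it aborts, or if its look mean or test mean is farther than $\eta/2$ from $\mu_j$ in $\|\cdot\|_j$. Each of the last two events has conditional probability at most $2^{d/2}e^{-\eta^2t_0/16}$. So an attempt is faulty with conditional probability at most $3e^{-\kappa}$.

Every failed test is faulty. Indeed, if $\|x'-x_0\|_j\le\eta$, the distance from $x'$ to the uncovered region is at least $1-\sqrt\eta$ times that from $x_0$, and the test clears.

Let $\mathcal G_1$ be the event that fewer than $s:=\lceil\eta^2r\rceil$ attempts are faulty. By (6),

$$\mathbf P\{\mathcal G_1^c\}\le\binom Qs(3e^{-\kappa})^s\le e^{-\kappa s/2}\le e^{-\eta^{14}n/2}\le e^{-nz^*}.$$

Let $\mathcal G_2$ be the event that every promotion has $\|x_I-\mu_j\|_j\le\eta$. Since $\log Q=O(\log r)$ and $z^*=O(W^{-2})$,

$$\mathbf P\{\mathcal G_2^c\}\le Q\,2^{d/2}e^{-\eta^2t_I/4}\le e^{-nz^*}.$$

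In §C.2–§C.4 we work on $\mathcal G_1\cap\mathcal G_2$.

### C.2 The Slope Stays Large

We claim that a complete pass other than the first does not reduce $\beta$ if $\beta\le(1-\gamma)\beta^*$.

Let $\rho_0:=(1-\gamma)\beta^*\log k\le(1-\gamma)\bar\rho$. By (7), the radius $\beta L+2\eta$ is at most $\rho_0+o(1)$, both in this pass and in the previous one. Let $\mathcal F$ be the archive at the start of this pass.

Fix $a>0$. By compactness and weak convergence, there is $c(a)>0$ such that eventually every ball of radius $a$ centered in $\mathcal K$ contains at least $c(a)r$ types. Each such ball therefore contains a system that was cleared by a non-faulty attempt in the previous pass. Since $a$ is arbitrary, $\mathcal F$ is a $(\rho_0+o(1))$-front.

By Lemma 3.1(1) and Assumption 3, the scores that set the test sizes in this pass are bounded below by a constant depending on $\gamma$. They are also at least the scores relative to $\mathcal F$, because the archive only grows. All but $o(r)$ clearing attempts have look means within $\eta/2$ of the truth. Lemma 3.1(2), (3), and the continuity of $H$ now give

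$$T\le\lambda r\big(H(\rho_0)+o(1)\big). \tag{9}$$

Every $z<z^*$ is feasible in Problem $Z$, so $z^*rH(\rho_0)\le k$. Thus $\beta^2T/2\le((1-\gamma)^2+o(1))k\lambda\le k\lambda$, which proves the claim.

By (1) and (7), the initial slope is at least $(1-\gamma)\beta^*$. So $\beta\ge(1-\eta)(1-\gamma)\beta^*$ throughout the run, and hence $\beta^2/2\ge z_0$. The initial slope is at most $1/(\eta W)$, and $\beta^*\ge\bar\rho/W$. Therefore $\beta$ takes at most $\eta^{-2}$ values.

### C.3 The Archive Stays Small

A promotion has $\|x_I-x_0\|_j\le\beta L+\eta$, where $\beta L\le\epsilon/\sigma_r$. On $\mathcal G_2$, its pair $(x_0,\Sigma_j)$ thus lies in a fixed compact set.

There is a constant $c>0$ with the following property. After a promotion, any attempt with the same $\beta$ whose pair is within $c\eta$ of $(x_0,\Sigma_j)$ has its look mean within $\beta L+2\eta$ of $x_I$. That attempt does not climb. So the pairs of promotions made with one value of $\beta$ are $c\eta$-separated.

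Consequently, there are at most $M:=\eta^{-c'}$ promotions in all, for a constant $c'$. By (6), $M\le m$, so the returned list is not truncated.

### C.4 The Charge Incurred by a Misclassification

Suppose the final archive satisfies $y+\epsilon'\mathbf 1\in\mathcal F^+$ for every $y\in\mathcal D_k$. Each archive point is within $\eta\sigma_r$ of its system's mean in every coordinate, so MCE does not occur. If a returned system $a$ had $\mu_a-\epsilon\mathbf 1\in\mathcal D_k$, some archive point would be at most $\mu_a-2\eta\sigma_r\mathbf 1$. That point would strictly dominate every archive point labeled $a$, a contradiction. So MCI does not occur either.

Call system $j$ *exposed* while $\mu_j+\epsilon'\mathbf 1\notin\mathcal F^+$. We have shown that MC requires at least $k$ systems to be exposed throughout the run.

Give each attempt a *charge* $X$ as follows.

- If it aborts at rung $J$, then $X=\min\{z_0,\beta^2/2\}(t_J-t_0)$.
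- If it clears an exposed system, then $X=\lambda'$.
- Otherwise, $X=0$.

The following attempts use only $o(n)$ replications in total.

- Clearing attempts in passes that reduce $\beta$, or in the unfinished pass, use at most $(\eta^{-2}+1)4\eta^3n$.
- Failed attempts and the looks of aborted attempts use at most $4\eta^3ns/r$, since these attempts are faulty.
- Promotions and the unfinished attempt use at most $(M+1)t_I+4\eta^3n/r$.

The remaining $(1-o(1))n$ replications are of two kinds. Ladder replications of aborted attempts are charged $z_0$ each. The others belong to clearing attempts in complete passes with $z_0T\le\beta^2T/2\le k\lambda$. On MC, the clearing attempts of each such pass are charged at least $k\lambda'\ge(1-o(1))z_0T$. Hence

$$\sum X\ge(1-o(1))nz_0\qquad\text{on }\mathrm{MC}\cap\mathcal G_1\cap\mathcal G_2. \tag{10}$$

### C.5 Large Charges Are Unlikely

For each attempt, let $Y:=1/2$ if it promotes, and $Y:=e^{(1-\gamma)X}$ otherwise.

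If the system is not exposed, only an abort is charged. By (8) and $e^u-1\le ue^u$,

$$\mathbf E[Y\mid\text{past}]\le1+\sum_{J\ge1}z_0t_Je^{-\kappa J}\le1+\eta z_0t_0 .$$

Now suppose the system is exposed. Promotions contribute at most $1/2$ to $\mathbf E[Y\mid\text{past}]$, and by (8), aborts contribute at most $2e^{-\kappa}$. A test requires $\|x_0-\mu_j\|_j\ge\sqrt\eta$, which has probability at most $e^{-\kappa}$. Given the look, clearing requires $N\|x'-\mu_j\|_j^2/2\ge\lambda'$. Therefore

$$\mathbf P\{\text{clear}\mid\text{past, look}\}\le\gamma^{-d/2}e^{-(1-\gamma)\lambda'}. \tag{11}$$

So tests contribute at most $e^{-\kappa}(1+\gamma^{-d/2})$, and $\mathbf E[Y\mid\text{past}]\le1$.

Multiplying over at most $Q$ attempts gives $\mathbf E\prod Y\le e^{2\eta z_0n}$. On $\mathcal G_1\cap\mathcal G_2$, we have $\prod Y\ge2^{-M}e^{(1-\gamma)\sum X}$. By (10) and Markov's inequality,

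$$\mathbf P\{\mathrm{MC}\}\le2e^{-nz^*}+2^M\exp\big(-(1-\gamma-o(1))nz_0\big).$$

Since $M=o(nz^*)$ and $\gamma$ is arbitrary, the theorem follows. □

## D PROOFS OF THE RESULTS IN SECTION 4

### D.1 Proof of Corollary 4.1

By (1), $\beta^*\log k\to0$. The continuity of $H$ at zero gives $z^*\sim k/(rH(0))$.

If all types lie in $\mathcal K$, the means become dense in $\mathcal K_\mu$. Thus $\mathcal P_r^+\subseteq\mathcal K_\mu^+\subseteq(\mathcal P_r-o(1)\mathbf 1)^+$. Scores relative to $\mathcal K_\mu$ are at least $\bar\rho^2/2$ on $\mathcal K$, so $\mathbb S_j\sim\mathbb S_\epsilon(\mu_j,\Sigma_j;\mathcal K_\mu)$ uniformly in $j$. Now (3) gives $\sum_j1/\mathbb S_j\sim rH(0)$. □

### D.2 Proof of Theorem 4.2

Let $\mathbf Q$ be the law of the run on the given problem, and suppose the conclusion fails. Since $\sum_j\tau_j\le n$, there are $a,q>0$ such that, along a subsequence, $\sum_j(\alpha_j-\tau_j/n)^+\ge a$ with probability at least $q$.

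On this event, the systems with $\tau_j\le(1-a/2)n\alpha_j$ have total $\alpha$-mass at least $a/2$. Because $\alpha_j=O(1/r)$ and $m=o(r)$, at least $cr$ of them are not returned, for some $c>0$.

By Lemma 3.1(3) and §D.1, there is a $0$-front $\mathcal F$ whose scores are eventually at most $(1+\gamma)\mathbb S_j$. Define the points $y_j$ as in §B.5. Let $\nu$ move the means of a uniform $k$-subset to these points. With probability $e^{-O(k)}$, the subset consists of the unreturned systems just described and has all its points $y_j$ in one orthant. Then MCE occurs, at cost at most

$$(1+\gamma)^3(1-a/2)\,\frac{kn}{\sum_j1/\mathbb S_j}\le(1-a/4)nz^*$$

for small $\gamma$. Since $k=o(nz^*)$, Lemma B.1 gives problems with $\mathbf P\{\mathrm{MC}\}\ge\exp(-(1-a/4+o(1))nz^*)$ along the subsequence. These problems belong to a $\pi$-sequence, which contradicts optimality. □

### D.3 Proof of Corollary 4.3

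In Part (1), $\log k\sim\log r$. With $\rho=\sqrt{2z}\log k$, the constraints of Problem $Z$ become $\rho<\bar\rho$ and $\rho^2H(\rho)\le2k\log^2k/r$. The function $\rho^2H(\rho)$ is continuous and strictly increasing, so $\beta^*\log k\to\rho_c$.

The inequality in Part (2) is (1). Suppose $\pi$ is a point mass at $(x,\Sigma)$, and objective $\ell$ has variance $\bar\sigma^2$. Then $\{x+\rho\Sigma e_\ell/\bar\sigma\}$ is a $\rho$-front with score $(\bar\rho-\rho)^2/2$. So $H(\rho)=2/(\bar\rho-\rho)^2$, and Problem $Z$ reduces to $\sqrt{2z}\,W\le\bar\rho$. □

## E PROOF OF LEMMA 5.1

Let $\delta_i:=\|x_i-x_{i-1}\|_j$. Since $N_i=\eta t_{i-1}$ for $i\ge1$, identity (2) bounds the left side below by $(2\eta)^{-1}\sum_{i=1}^Jt_i\delta_i^2$.

The threshold is first crossed at rung $J$. So for each $h<J$,

$$\sum_{i=h+1}^J\delta_i\ge\|x_J-x_0\|_j-\|x_h-x_0\|_j>\sum_{i=h+1}^Jb_i .$$

The weights $t_ib_i$ are positive and increasing. Summation by parts therefore gives $\sum_{i=1}^Jt_ib_i(\delta_i-b_i)\ge0$. Using $\delta_i^2\ge b_i^2+2b_i(\delta_i-b_i)$, we obtain

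$$\sum_{i=1}^Jt_i\delta_i^2\ge\sum_{i=1}^Jt_ib_i^2\ge\beta^2\eta^2\sum_{i=1}^Jt_i+\eta^6t_0(1+\eta)^{J/2}.$$

Finally, $\eta\sum_{i=1}^Jt_i\ge t_J-t_0$ and $(1+\eta)^{J/2}\ge\eta J/4$. □

## F PROOF OF THEOREM 6.1

Here $z^{\mathrm u}=\Theta(k/r)=\Theta(W^{-2})$. The function $\min\{C,2/\log(1+R^2)\}$ is Lipschitz in $R$ and in $\log R$. So Lemma 3.1(2) and (3) remain true with $\psi(\mathbb S)$ in place of $\mathbb S$.

### F.1 Proof of Parts (1) and (3)

For Part (1), follow §B.2 and §B.5 with $\rho=0$, all $v_j=0$, and all systems light. By Lemma 3.1(3), choose the $0$-front $\mathcal F_0$ so that $h:=\int d\pi/\psi(\mathbb S_\epsilon(\cdot\,;\mathcal F_0))\ge H^{\mathrm u}/(1+\gamma)$. The definition of $z^{\mathrm u}$ takes the place of (5).

When the mean of system $j$ is moved to $y_j$, also change its covariance to $\Sigma_j+(y_j-\mu_j)(y_j-\mu_j)^\top$. The Kullback–Leibler divergence of the old law from the new one is

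$$\tfrac12\log\big(1+\|y_j-\mu_j\|_j^2\big)\le(1+\gamma)\psi(s_j).$$

These pairs of laws lie in a compact set, independent of $\gamma$, on which the divergence is bounded away from zero. Their Rényi divergences of order $1+\gamma$ are therefore at most $(1+O(\gamma))\psi(s_j)$, and the new problems satisfy Assumption 2.

The count of cheap systems in §B.5 now applies with $\psi(s_j)$ in place of $s_j$, which proves Part (1). The same substitution in §D.2 proves Part (3).

### F.2 Proof of Part (2)

Follow Appendix C with $z^{\mathrm u}$ in place of $z^*$, using Euclidean norms in the definitions of a faulty attempt and of $\mathcal G_2$. Also call an attempt faulty if $\hat\Sigma_0$ or $\hat\Sigma'$ differs from $\Sigma_j$ by more than $\eta$ in operator norm. By chi-square tail bounds, this event has probability at most $Ce^{-c\eta^2t_0}=o(e^{-\kappa})$. Note that $\beta L\to0$ and $\beta^2/z^{\mathrm u}\to\infty$. Four steps change.

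*Aborts.* Lemma 5.1 holds for the Euclidean norm, whose square is at most $c_b\|\cdot\|_j^2$. So (8) holds for all $z\le\beta^2/(2c_b)$, including $z_0$.

*Failed tests.* In a non-faulty test, Lemma 3.1(1) bounds the estimated score below by a constant, so the floor $\eta/2$ is inactive. The two estimated scores differ by a factor $1+O(\eta)$. So do their images under $\psi$, which is increasing and concave with $\psi(0)=0$. Since $\eta=o(\sqrt\eta)$, the test clears.

*Pass lengths.* As in §C.2, the archive is an $o(1)$-front after the first pass. Faulty clearing attempts have total size $O(\eta^2r\lambda/\eta)=o(\lambda r)$. Hence (9) becomes $T\le\lambda r(H^{\mathrm u}+o(1))$. Thus $z_0T\le k\lambda$ in every complete pass after the first. The clearing attempts of the first pass use at most $4\eta^3n$ replications, so (10) holds.

*Clearing an exposed system.* A test of an exposed system requires its look mean to be at least $\epsilon/2$ from $\mu_j$. This has probability at most $e^{-\kappa}$. Let $\bar N=\lceil N\rceil$ and $V:=1/(1+\|x'-\mu_j\|^2_{\hat\Sigma'})$. Clearing requires $V^{-\bar N/2}\ge e^{\lambda'}$. By the distribution of Hotelling's statistic, $V$ has the $\mathrm{Beta}((\bar N-d)/2,\,d/2)$ law [Anderson 2003, Ch. 5]. Therefore, as $\bar N\to\infty$,

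$$\mathbf E\,V^{-(1-\gamma)\bar N/2}=\frac{\Gamma((\gamma\bar N-d)/2)\,\Gamma(\bar N/2)}{\Gamma(\gamma\bar N/2)\,\Gamma((\bar N-d)/2)}\to\gamma^{-d/2}.$$

So (11) holds with an extra factor of two, which does not affect §C.5.

The rest of Appendix C applies as written. □
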